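# The Exchange Rate between Thresholds and Time-Steps in ANN-to-SNN Conversion of Wide Random Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-threshold neurons shorten the inference of Spiking Neural Networks (SNNs) converted from Artificial Neural Networks (ANNs). The usual analysis assumes even inputs, and concludes that $n$ thresholds and $T$ time-steps matter essentially through $2^nT$. We drop that assumption and optimize over all causal neurons with $2^n$ firing patterns per step. Our setting is an infinitely wide feedforward network with Gaussian weights, which the conversion leaves unchanged. The activation is any normalized Lipschitz function with a nonzero linear component.

At every depth $L$ and every $T$, the optimal error lies between two tail probabilities of a branching random walk, with step parameters that are constant multiples of $4^{-n}$. As $L\to\infty$ and then $n\to\infty$, the optimal latency is asymptotic to $\frac{\sqrt3\pi}{2}4^{-n}L$ whenever the layer gain $\chi$ is at most 1, as it is for ReLU and $y=x$. One more threshold therefore divides the latency by four. For $\chi>1$ the latency is instead asymptotic to $L\ln\chi/(n\ln4)$. We also find the sharp constant for ReLU and $y=x$ under power-of-two spike weights, and show that a fixed number $T$ of steps converts ReLU networks up to depth of order $4^{n(1-2^{-T})}$.

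## 1 Introduction

Spiking Neural Networks replace real-valued activations by short sequences of spikes. ANN-to-SNN conversion obtains such a network by keeping the weights of an ANN and exchanging each activation for a spiking neuron (Deng and Gu 2021; Bu et al. 2022). Its main cost is latency, the number of time-steps needed to reproduce the ANN's output.

A common remedy is to give each neuron several thresholds. The Harmony Multi-Threshold (H-MT) neuron of Zhang et al. (2026) has $n$ thresholds spaced by factors of two. If its inputs are spread evenly over time, it acts as a quantizer with $(2^n-1)T$ positive levels. One more threshold should then be as good as twice the time. However, Zhang et al. observe that $n=4$, $T=8$ is clearly more accurate than $n=3$, $T=16$, and they leave this unexplained. They also regard their evenness assumption as too strong. This raises two questions. What does a threshold really buy? Could a better neuron remove the error caused by uneven inputs?

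We answer both for wide random networks, the setting from which the Gaussian model behind their threshold optimization is drawn. The obstacle is that a neuron must respond before it has seen all of its input. In each step it passes on most of what it has just learned, and postpones a fraction given by its relative squared quantization error, about $4^{-n}$. These postponements accumulate over layers, even though spikes travel without delay.

The paper makes three contributions, all for infinitely wide Gaussian networks with unchanged weights.

- We bound the optimal conversion error on both sides by the same branching random walk, at every depth and every number of steps. The two bounds differ by a bounded shift in $n$ (Theorem 4.2).
- We determine the optimal latency per layer, with the sharp constant as $n\to\infty$. If layers do not amplify perturbations, the constant is independent of the activation and the relevant resource is $4^nT$. If they do, the relevant resource is $nT$ (Theorem 5.1). For ReLU and $y=x$ with H-MT's spike weights, the latency per layer is asymptotically the one-step quantization error that Zhang et al. minimize (Theorem 5.2).
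- For ReLU and each fixed $T$, we find the order of the largest convertible depth as $n\to\infty$ (Theorem 5.3).

## 2 Related Works

### 2.1 Neuron Design and Conversion Error

Bu et al. (2022) isolated the unevenness error and derived the closed form that H-MT extends. Signed neurons reduce this error by retracting spikes (Wang et al. 2022). Under suitable conditions, charge-conserving networks even reach a terminal output that is independent of spike timing (J. Yan et al. 2026). Z. Yan et al. (2026) study how firing delays affect spike counts.

Differential coding (Huang et al. 2025) and predictive coding (Liu, Zhang, and Yang 2026) transmit corrections to a running estimate, a principle that our constructions share. Gu et al. (2026) obtain an error exponentially small in $T$ for a neuron that receives its whole input at once. These works analyze particular designs. We know of no published result that gives the optimal latency over all neurons as a function of depth and number of thresholds.

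### 2.2 Random Networks and Causal Quantization

The Gaussian limit of wide networks and the role of the gain $\chi$ are standard (Poole et al. 2016; Matthews et al. 2018). Blumenfeld, Gilboa, and Soudry (2019) use this limit to relate static quantization to trainable depth. Liang and Tran-Bach (2022) represent the iterated kernel by a branching process. We attach random delays to their process.

Sequential rate–distortion bounds are classical in control (Tatikonda, Sahai, and Mitter 2004). A linear version of our recursion (6) appears in the work of Domanovitz et al. (2024) on information velocity in cascaded Gaussian channels. Khina et al. (2017) use the preservation of log-concavity under successive interval quantization, and we borrow that idea for Algorithm 1.

## 3 Preliminaries

Throughout, $\xi$ is a standard normal variable with density $\varphi$. We write $f\asymp g$ if $f/g$ is bounded above and below by positive constants.

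### 3.1 The H-MT Neuron and Its Threshold

Let $m=2^n-1$, and let $\beta$ be the smallest threshold. Up to a shift of the potential, H-MT with its communication mechanism responds to inputs $I[t]$ by

$$x[t]=\operatorname{clip}\Big(\operatorname{round}\frac{v[t-1]+I[t]}{\beta},-m,m\Big),\qquad v[t]=v[t-1]+I[t]-\beta x[t],\qquad v[0]=0.\tag{1}$$

If no step is clipped, the average of $\beta x[t]$ equals the average input rounded to a multiple of $\beta/T$. This is the closed form mentioned above.

We need two one-step quantization errors:

$$D_M=\min_{|P|\le M}\mathbb E\operatorname{dist}(\xi,P)^2,\qquad U_m=\min_{\beta>0}\mathbb E\operatorname{dist}(\xi,\beta\{-m,\dots,m\})^2 .$$

Up to normalization, $U_m$ is the optimal value of the threshold objective of Zhang et al. for a standard normal input. It is known that

$$D_M\sim\frac{\sqrt3\,\pi}{2M^2},\qquad U_m\sim\frac{\ln m}{3m^2};\tag{2}$$

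see Graf and Luschgy (2000, Theorem 6.2) and Hui and Neuhoff (2001), respectively.

### 3.2 Wide Random Networks

**Assumption 3.1.** The ANN has pre-activations $z^1=W^1a$ and $z^{l+1}=W^{l+1}\sigma(z^l)$ for $l=1,\dots,L$. The input $a\in\mathbb R^N$ satisfies $|a|^2=N$, and the $N\times N$ matrices have independent $\mathcal N(0,1/N)$ entries. The activation $\sigma$ is $\Lambda$-Lipschitz, with $\mathbb E\sigma(\xi)^2=1$ and $\mathbb E\,\xi\sigma(\xi)\ne0$. The width $N$ tends to infinity before any other limit is taken.

Let $\hat\sigma_k$ be the coefficients of $\sigma$ in the orthonormal Hermite basis. Define

$$F(q)=1-\sum_{k\ge0}\hat\sigma_k^2(1-q)^k,\qquad \chi=F'(0)=\mathbb E\sigma'(\xi)^2,\qquad S_0=1,\quad S_{l+1}=F(S_l).$$

On $[0,1]$ the function $F$ is concave, with $F(0)=0$ and $0<\hat\sigma_1^2\le F'\le\chi\le\Lambda^2$.

The gain $\chi$ is the factor by which a layer multiplies a small squared perturbation. Both $y=x$ and ReLU, normalized as $\sqrt2\max(z,0)$, have $\chi=1$. Shifting the kink of ReLU to the right or left and renormalizing gives $\chi>1$ or $\chi<1$, respectively.

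The number $S_L$ is half the mean squared difference between the outputs for two orthogonal inputs. It measures the part of the output that depends on the input.

### 3.3 Causal Neurons and Optimal Error

**Definition 3.2.** An *$M$-symbol neuron* receives currents $u[0],u[1],\dots$.

- At each step $t\ge1$ it chooses a symbol $s[t]$ from $M$ possibilities, as any measurable function of $u[0],\dots,u[t]$ and a private random seed.
- At each step $t\ge0$ its output $x[t]$ is any measurable function of $u[0],s[1],\dots,s[t]$ that grows at most linearly in $u[0]$.

These rules may depend on the layer, the time and the horizon, but not on the realized weights or the input. A *ladder neuron* is the special case $x[t]=s[t]\in\{-m,\dots,m\}$ for $t\ge1$.

The SNN is given by $u^{l+1}[t]=W^{l+1}x^l[t]$, with $u^1[0]=0$ and $u^1[t]=z^1$ for $t\ge1$. Step 0 does not involve the input. It models an offline calibration of each neuron, and it is free and unquantized.

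A neuron with $n$ binary threshold channels has $M=2^n$. The definition allows arbitrary memory, resets, waiting periods, temporal codes, and spike amplitudes that adapt to earlier spikes. Ladder neurons have exactly the outputs of H-MT. A time-dependent scale would add nothing to them, since the next layer can apply it.

In the wide limit, $(z^{l+1},u^{l+1}[0],\dots,u^{l+1}[T])$ at one unit is a centered Gaussian vector. Its covariance is the second-moment matrix of $(\sigma(z^l),x^l[0],\dots,x^l[T])$; see Appendix A. The error of the best readout after $l$ spiking layers and $t$ steps is therefore

$$e_l(t)=\operatorname{Var}\big(z^{l+1}\mid u^{l+1}[0],\dots,u^{l+1}[t]\big)=\min_{c_0,\dots,c_t}\mathbb E\Big(\sigma(z^l)-\sum_{j=0}^tc_jx^l[j]\Big)^2.\tag{3}$$

Initially $e_0(0)=1$ and $e_0(t)=0$ for $t\ge1$. We set $e_l(t)=e_l(0)$ for $t<0$.

**Definition 3.3.** The *optimal error* $\mathcal E_M(L,T)$ is the infimum of $e_L(T)$ over $M$-symbol neurons. Fix $\varepsilon\in(0,1)$. The *optimal latency* $T_M(L)$ is the least $T$ with $\mathcal E_M(L,T)\le\varepsilon S_L$.

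Calibration alone achieves the error $S_L$. Thus $T_M(L)$ is the time needed to improve by a fixed factor on ignoring the input.

## 4 Method

We first describe the optimal error and then give a neuron that achieves the upper bound.

### 4.1 The Optimal Error as a Branching Random Walk

**Definition 4.1.** Let $0<d<1$, and start with one particle at position 0. In each generation, every particle independently takes a step $G\in\{0,1,\dots\}$ with $\mathbb P(G\ge k)=d^k$. It is then replaced by $k$ children with probability $\hat\sigma_k^2$. Let $B^d_l(t)$ be the probability that some particle of generation $l$ has position at least $t$. For $d\ge1$ put $B_l^d(t)=S_l$.

We have $B_0^d(t)=\mathbf 1_{t\le0}$. Conditioning on the first generation gives

$$B^d_l(t)=\mathbb E\,F\big(B^d_{l-1}(t-G)\big).\tag{4}$$

In particular, $B_l^d(0)=S_l$ is the survival probability.

**Theorem 4.2.** *Under Assumption 3.1 there are constants $0<c<C$, depending only on $\sigma$, such that for all $M\ge2$, $L\ge1$ and $T\ge0$,*

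$$B_L^{c/M^2}(T)\ \le\ \mathcal E_M(L,T)\ \le\ B_L^{C/M^2}(T).\tag{5}$$

The upper bound is informative when $M^2>C$. Since $G$ is memoryless, (4) can also be written as

$$B^d_l(t)=(1-d)\,F\big(B^d_{l-1}(t)\big)+d\,B^d_l(t-1).\tag{6}$$

The first term is error inherited from the previous layer. The second is error that this layer still carries from the previous step. For $y=x$ there is no branching, and $B^d_L(T)=\mathbb P(G_1+\dots+G_L\ge T)$.

### 4.2 A Neuron That Tracks Its Own Estimate

Put $g_q(y)=\mathbb E\sigma(y+\sqrt q\,\xi)$. This is the best guess of the activation when the pre-activation has conditional mean $y$ and variance $q$.

> **Algorithm 1: Tracking neuron in layer $l$**
>
> **Initialize:** Compute $y_0=\mathbb E[z^l\mid u^l[0]]$ and output $x[0]=g_{e_{l-1}(0)}(y_0)$.
>
> **For** $t=1,2,\dots$:
> 1. Compute $y_t=\mathbb E[z^l\mid u^l[0],\dots,u^l[t]]$, which is a fixed linear filter. Put $\zeta_t=y_t-y_0$.
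> 2. Take an optimal $M$-point quantizer for the law of $\zeta_t$ given $s[1],\dots,s[t-1]$. Let $s[t]$ be the index of the point nearest to $\zeta_t$.
> 3. With $\hat\zeta_t=\mathbb E[\zeta_t\mid s[1],\dots,s[t]]$, output $x[t]=g_{e_{l-1}(t)}(y_0+\hat\zeta_t)$.

The conditional laws in step 2 remain log-concave, so each symbol shrinks the untransmitted variance by a factor of order $M^{-2}$. No evenness of the inputs is needed. Theorem 4.2 is proved in Appendix B.

## 5 Latency Results

### 5.1 What One Threshold Buys

Let $\underline\tau_M$ and $\overline\tau_M$ be the lower and upper limits of $T_M(L)/L$ as $L\to\infty$.

**Theorem 5.1.** *Let Assumption 3.1 hold, and fix any $\varepsilon\in(0,1)$.*

*(a) If $\chi\le1$, then $\underline\tau_M\ge D_M$ for every $M\ge2$. As $M\to\infty$,*

$$\underline\tau_M\sim\overline\tau_M\sim\frac{\sqrt3\,\pi}{2M^2}.$$

*(b) If $\chi>1$, then as $M\to\infty$,*

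$$\underline\tau_M\sim\overline\tau_M\sim\frac{\ln\chi}{2\ln M}.$$

The proof is in Appendix C. The constants do not depend on $\varepsilon$, so the output passes abruptly from useless to accurate. Table 1 evaluates the lower bound in (a). For example, binary spikes need at least $(1-2/\pi-o(1))L$ steps on deep random ReLU networks, whatever the neuron.

| Thresholds $n$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Lower bound $D_{2^n}$ on steps per layer | 0.363 | 0.117 | 0.0345 | 0.0095 |

Table 1: Rounded values of $D_{2^n}$ (Max 1960).

### 5.2 Power-of-Two Spike Weights

Algorithm 1 uses amplitudes that depend on earlier spikes. Restricting to the fixed spike weights of H-MT costs a factor of order $n$.

**Theorem 5.2.** *Let Assumption 3.1 hold with $\sigma$ equal to ReLU or $y=x$, and allow only ladder neurons with $m=2^n-1$. Consider the lower and upper limits, as $L\to\infty$, of the optimal latency divided by $L$. As $n\to\infty$, both are asymptotic to*

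$$U_m\sim\frac{\ln2}{3}\,n\,4^{-n}.$$

The construction, given in Appendix D, is the neuron (1) with two changes. Its input is the increment of a randomized estimate of the activation, and its threshold decays slowly and geometrically.

### 5.3 A Fixed Number of Time-Steps

**Theorem 5.3.** *Let Assumption 3.1 hold with $\sigma$ equal to ReLU. Fix $T\ge1$, let $M=2^n\to\infty$, and put $L^*=4^{n(1-2^{-T})}$. Then $\mathcal E_M(L,T)/S_L$ tends to $0$ if $L/L^*\to0$, and to $1$ if $L/L^*\to\infty$.*

One step reaches depth of order $2^n$, two steps reach $2^{3n/2}$, and three reach $2^{7n/4}$. The proof is in Appendix E.

### 5.4 Comparison with the Closed Form

Take $y=x$, and suppose that the closed form held in every layer with optimal thresholds. Each layer would retain a fraction $1-U_{mT}$ of the squared correlation with the ANN, so the error would be at most $LU_{mT}$. By (2), $O(\sqrt{L\ln L})$ steps would suffice. Theorem 5.1 shows that a number linear in $L$ is necessary. Hence no neuron in Definition 3.2 can remove the unevenness error from these networks.

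The ResNet results of Zhang et al. (2026, Table 3) are also closer to a factor of four than to a factor of two. On ResNet34, $(n,T)=(3,8)$ gives 71.6% accuracy, against 71.73% for $(4,2)$ and 73.25% for $(4,4)$. On ResNet18 the figures are 67.95%, 67.78% and 69.02%. For VGG-16, $(3,8)$ falls between the other two. These are trained finite networks with one particular neuron, so the comparison is only suggestive.

## 6 Conclusion

In wide random networks, the quantization error of a layer acts as a delay, and the optimal conversion error is governed by a branching random walk. For deep networks with gain at most one and many thresholds, each further threshold divides the optimal latency by four.

The lower bounds do not cover retraining, residual or attention blocks, or rules that depend on the weights beyond the calibration step. The constants are proved sharp only as the number of thresholds grows. Our neurons use real arithmetic internally, whose cost we do not count, and we have not evaluated them experimentally.

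## A The Wide Limit and Basic Identities

### A.1 Convergence

Fix $L$, $T$ and the neuron rules. Given the earlier layers, the vectors $(z_i^l,u_i^l[0],\dots,u_i^l[T])$ are independent with law $\mathcal N(0,\hat\Sigma^l)$. Here $\hat\Sigma^l$ is the empirical second-moment matrix of the previous layer's outputs. Let $\Sigma^l$ be the limiting covariance described in Section 3.3.

We claim that $\hat\Sigma^l\to\Sigma^l$ in probability, and that $\ker\Sigma^l\subseteq\ker\hat\Sigma^l$ with probability tending to one. For $l=1$ the two matrices are equal.

Assume the claim for $l$. With probability tending to one, the two Gaussian laws have positive densities on the same subspace and are close in total variation. A linear relation among the outputs that holds almost surely in the limit then holds almost surely at finite width. This gives the kernel inclusion for $l+1$. The growth condition gives convergence of the conditional second moments and bounds the fourth moments, so Chebyshev's inequality gives $\hat\Sigma^{l+1}\to\Sigma^{l+1}$. No continuity of the rules is needed.

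### A.2 Identities within One Layer

Fix a layer $l$ and drop its index. Write

$$e(t)=e_{l-1}(t),\qquad e^+(t)=e_l(t),\qquad \delta_t=e(t-1)-e(t)\ge0 .$$

Let $\mathcal F_t$ be generated by the seed and $u[0],\dots,u[t]$, with $\mathcal F_t=\mathcal F_0$ for $t<0$. Put $y_t=\mathbb E[z\mid\mathcal F_t]$.

By Gaussianity, $y_t\sim\mathcal N(0,1-e(t))$ and $z-y_t$ is independent of $\mathcal F_t$. For $j\le t$, the increment $y_t-y_j$ is independent of $\mathcal F_j$ and has variance $e(j)-e(t)$.

For $y\sim\mathcal N(0,1-p)$, Mehler's formula gives $\mathbb Eg_p(y)^2=1-F(p)$ and $\mathbb Eg_p'(y)^2=F'(p)$. Hence, for $q\le p$,

$$\mathbb E\operatorname{Var}\big(g_q(y+\sqrt{p-q}\,\xi)\mid y\big)=F(p)-F(q).\tag{7}$$

Also, every square-integrable $\mathcal F_t$-measurable $Y$ satisfies

$$\mathbb E(\sigma(z)-Y)^2=F(e(t))+\mathbb E\big(g_{e(t)}(y_t)-Y\big)^2.\tag{8}$$

In particular, the initialization in Algorithm 1 gives $e_l(0)=S_l$ in every layer.

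Finally, let $G$ be a nonnegative integer random variable and let $f$ be constant on $t\le0$. Then

$$\mathbb Ef(t-G)=f(t)+\sum_{k\ge1}\mathbb P(G\ge k)\,[f(t-k)-f(t-k+1)].\tag{9}$$

## B Proof of Theorem 4.2

### B.1 Lower Bound

**Lemma B.1.** *For each $v\in(0,1]$ there is $\psi(v)\in(0,1]$ with the following property. If $h$ is 1-Lipschitz, $\operatorname{Var}h(\xi)\ge v$ and $|P|\le J$, then $\mathbb E\operatorname{dist}(h(\xi),P)^2\ge\psi(v)/J^2$.*

*Proof.* Choose $A$ with $\mathbb E(|\xi|-A)_+^2\le v/4$. Then $h(\operatorname{clip}(\xi,-A,A))$ has standard deviation at least $\sqrt v/2$, so the interval $h([-A,A])$ has length at least $\sqrt v$.

Its points at distance at least $\sqrt v/(4J)$ from $P$ have measure at least $\sqrt v/2$. So does their preimage in $[-A,A]$, because $h$ is 1-Lipschitz. We may therefore take $\psi(v)=\varphi(A)v^{3/2}/32$. □

Let $Y$ be the best linear predictor in (3), and fix $k\ge1$. Given $\mathcal F_{t-k}$, it takes at most $M^k$ values. Put $p=e(t-k)$ and $q=e(t)$, and suppose $p>q$. Given $\mathcal F_{t-k}$, the function

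$$h(\xi)=\frac{g_q(y_{t-k}+\sqrt{p-q}\,\xi)}{\Lambda\sqrt{p-q}}$$

is 1-Lipschitz. Its conditional variance lies in $[0,1]$, and by (7) that variance has mean

$$\bar v=\frac{F(p)-F(q)}{\Lambda^2(p-q)}\ \ge\ v_0:=\frac{\hat\sigma_1^2}{\Lambda^2}.$$

The conditional variance is therefore at least $v_0/2$ with probability at least $\bar v-v_0/2\ge\bar v/2$. Put $c_0=\psi(v_0/2)/2$. Lemma B.1 and (8) give

$$e^+(t)\ge F(e(t))+c_0M^{-2k}\,[F(e(t-k))-F(e(t))].$$

This also holds when $p=q$.

Average these inequalities over $k\ge1$ with weights $2^{-k}$. For $d=c_0/(2M^2)$ we have $(1-d)d^k\le2^{-k}c_0M^{-2k}$, so $e^+(t)\ge\mathbb EF(e(t-G))$. Since $F$ is increasing, (4) and induction give $e_l\ge B_l^d$. □

### B.2 Upper Bound

We count point masses as log-concave laws, and use two standard facts (see Lovász and Vempala 2007). First, log-concavity is preserved by convolution and by conditioning on an interval. Second, each moment of a log-concave variable with mean zero and variance one is bounded by a constant depending only on its order.

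**Lemma B.2.** *Let $X=R+\sqrt\delta\,\xi$, where $R$ is log-concave and independent of $\xi$. Let $Q_M$ be the least mean squared error of an $M$-point quantizer for $X$.*

*(i) $Q_M\le C_0M^{-2}(\delta+\operatorname{Var}R)$ for an absolute constant $C_0\ge1$.*

*(ii) For every $\eta>0$ there are $C_\eta$ and $M_\eta$ such that $Q_M\le(1+\eta)D_M\delta+C_\eta M^{-2}\operatorname{Var}R$ for $M\ge M_\eta$.*

*Proof.* Let $P_J=\{\tan(\pi j/(J+1)-\pi/2):1\le j\le J\}$. Every $\phi\in(-\pi/2,\pi/2)$ is within $\pi/(J+1)$ of a grid angle of absolute value at most $\max(|\phi|,\pi/6)$. The mean value theorem gives

$$\operatorname{dist}(x,P_J)\le5(1+x^2)/J\qquad(x\in\mathbb R).\tag{10}$$

Applying (10) to the standardized $X$ proves (i).

For (ii), fix a small $\gamma>0$, put $A=\gamma^{-2}$, and let $v_1=(\gamma\varphi(A))^2$. If $\operatorname{Var}R\ge v_1\delta$, use (i). Otherwise rescale to $\delta=1$ and center $R$. The density of $X$ differs from $\varphi$ by at most $\|\varphi'\|_\infty\mathbb E|R|\le\sqrt{v_1}$. It is therefore at most $(1+\gamma)\varphi$ on $[-A,A]$.

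Take $J=\lceil\gamma M\rceil$, and join $P_J$ to an optimal $(M-J)$-point quantizer for $\xi$. By (10) and the bound on the sixth moment,

$$Q_M\le(1+\gamma)D_{M-J}+\frac{25}{J^2}\,\mathbb E\big[(1+X^2)^2;\,|X|>A\big]\le(1+\gamma)D_{M-J}+O(\gamma^2M^{-2}).$$

By (2), this is at most $(1+\eta)D_M$ for small $\gamma$ and large $M$. □

In Algorithm 1, $\zeta_t$ is a Gaussian random walk started at 0 and independent of $y_0$. Each symbol reveals an interval containing $\zeta_t$. By induction, the law of $\zeta_t$ given $s[1],\dots,s[t]$ is log-concave.

Put $w_t=\mathbb E(\zeta_t-\hat\zeta_t)^2$. Applying Lemma B.2(i) conditionally on the earlier symbols gives

$$w_t\le C_0M^{-2}(\delta_t+w_{t-1}),\qquad\text{so}\qquad w_t\le\sum_{k\ge1}(C_0M^{-2})^k\delta_{t-k+1}.$$

Since $g_q$ is $\Lambda$-Lipschitz, (8) gives $e^+(t)\le F(e(t))+\Lambda^2w_t$. Moreover, $\hat\sigma_1^2\delta_j\le F(e(j-1))-F(e(j))$.

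Put $d=C_0\Lambda^2/(\hat\sigma_1^2M^2)$. If $d<1$, then (9) yields

$$e^+(t)\le\mathbb EF(e(t-G)),\tag{11}$$

and induction gives $e_l\le B_l^d$. If $d\ge1$, use $e_L(T)\le e_L(0)=S_L$. □

## C Proof of Theorem 5.1

We begin with two observations for $\chi\le1$. If $\sigma$ is affine, then $F(q)=\chi q$. Otherwise $F(q)\le q-c_1q^2$ for some $c_1>0$, and so $S_l=O(1/l)$. In both cases $F'(S_l)\to\chi$.

Next put $\rho_l=S_l/\chi^l$. The ratios $\rho_{l+1}/\rho_l=F(S_l)/(\chi S_l)$ are nondecreasing and tend to 1. Thus $\ln\rho_l$ is convex and vanishes at $l=0$, and

$$\rho_L=\exp(-o(L)),\qquad S_l\le\rho_l\le\rho_L^{\,l/L}\le1\quad(0\le l\le L).\tag{12}$$

### C.1 Lower Bound for $\chi\le1$

Let $D=D_M$ for $M$-symbol neurons. For ladder neurons let

$$D=\underline U_m:=\inf_{\alpha,\beta}\mathbb E\operatorname{dist}(\xi,\alpha+\beta\{-m,\dots,m\})^2 .$$

**Lemma C.1.** *Let $t\ge1$ and $0\le q\le p\le S_{l-1}$. Suppose $e(t-1)\ge p$ and $e(t)\ge q$. Then $e^+(t)\ge(1-d_l)F(q)+d_lF(p)$, where*

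$$d_l=\big(\sqrt{D\kappa_l}-\sqrt{1-\kappa_l}\big)_+^2,\qquad \kappa_l=F'(S_{l-1})/\chi .$$

*Proof.* If $e(t)\ge p$, the claim follows from (8). Otherwise we may increase $q$ to $e(t)$. Put $\delta=p-q$.

The predictor $Y$ lies in an $\mathcal F_{t-1}$-measurable set $P$. This set has at most $M$ points, and for ladder neurons it is an arithmetic progression with $2m+1$ terms. Splitting the Gaussian increment $y_t-y_{t-1}$ into two independent parts, write $y_t=y+\sqrt\delta\,\xi$. Here $y\sim\mathcal N(0,1-p)$, and $\xi$ is independent of $(y,P)$.

Projecting onto $1$ and $\xi$ gives

$$g_q(y_t)=g_p(y)+\sqrt\delta\,g_p'(y)\,\xi+r .$$

By (7), $\mathbb Er^2=F(p)-F(q)-\delta F'(p)\le\delta(\chi-F'(p))$. The sum of the first two terms has mean squared distance at least $D\delta F'(p)$ from $P$. The triangle inequality in $L^2$ and $F'(p)\ge\chi\kappa_l$ now give

$$\mathbb E(g_q(y_t)-Y)^2\ge d_l\,\chi\delta\ge d_l\,[F(p)-F(q)].$$

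Apply (8). □

Let $Z_l$ be a sum of independent Bernoulli variables with means $d_1,\dots,d_l$. We claim that

$$e_l(t)\ge S_l\,\mathbb P(Z_l\ge t).$$

This holds for $l=0$, and it holds for $t\le0$ by (8). For the inductive step, apply Lemma C.1 with $p=S_{l-1}\mathbb P(Z_{l-1}\ge t-1)$ and $q=S_{l-1}\mathbb P(Z_{l-1}\ge t)$. Then use concavity in the form $F(xS_{l-1})\ge xS_l$ for $x\in[0,1]$.

Since $d_l\to D$, we have $Z_L/L\to D$ in probability. For $\tau<D$ and $T\le\tau L$, every conversion therefore has error at least $(1-o(1))S_L$. □

### C.2 Upper Bound for $\chi\le1$

Fix $\eta\in(0,1)$, fix a large $M$, and run Algorithm 1. Call layer $l$ *late* if $l-1\ge\eta L$. We first show that, for large $L$, every late layer satisfies

$$\mathbb E\big(g_{e(t)}(y_0+\zeta_t)-g_{e(t)}(y_0+\hat\zeta_t)\big)^2\le(1+\eta)\chi w_t+O\big(S^{3+1/\eta}\big),\qquad S=S_{l-1},\tag{13}$$

with an implied constant depending only on $\sigma$ and $\eta$.

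For affine $\sigma$, the left side equals $\chi w_t$ and no remainder is needed. Otherwise $S=O(1/L)$. Jensen's inequality gives

$$\mathbb Eg_{e(t)}'(y_0+b)^2\le\mathbb E\sigma'\big(b+\sqrt{1-S+e(t)}\,\xi\big)^2 .$$

Uniformly for $|b|\le S^{1/4}$, the Gaussian law on the right tends to $\mathcal N(0,1)$ in total variation. As $\sigma'$ is bounded, the right side is eventually at most $(1+\eta)\chi$.

Let $Z=\max(|\zeta_t|,|\hat\zeta_t|)$, and condition on $(\zeta_t,\hat\zeta_t)$, which is independent of $y_0$. Write the difference in (13) as an integral of $g'_{e(t)}$ and apply Cauchy–Schwarz. The event $Z\le S^{1/4}$ then contributes at most $(1+\eta)\chi w_t$.

The variable $\zeta_t$ is centered Gaussian with variance at most $S$, and $\hat\zeta_t$ is a conditional expectation of it. With $k=2+1/\eta$, the event $Z>S^{1/4}$ therefore contributes at most $4\Lambda^2S^{-k}\mathbb EZ^{2+4k}=O(S^{1+k})$. This proves (13).

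Lemma B.2(ii) gives $w_t\le(1+\eta)D_M\sum_{j\ge1}(C_\eta M^{-2})^{j-1}\delta_{t-j+1}$. Combining this with (8), (9) and (13), a late layer satisfies

$$e_l(t)\le\chi\,\mathbb Ee_{l-1}(t-G_l)+O\big(S_{l-1}^{3+1/\eta}\big),\qquad \mathbb P(G_l\ge j)=(1+\eta)^2D_M(C_\eta M^{-2})^{j-1}\quad(j\ge1).$$

By (11), the other layers satisfy the same inequality with no remainder and with $\mathbb P(G_l\ge j)=(CM^{-2})^j$. Iterating with independent $G_l$ gives

$$e_L(T)\le\chi^L\,\mathbb P(G_1+\dots+G_L\ge T)+\sum_{l\text{ late}}O\big(\chi^{L-l}S_{l-1}^{3+1/\eta}\big),$$

where the sum is absent for affine $\sigma$.

By (12), a late layer has $S_{l-1}\le\chi^{l-1}$ and $S_{l-1}^{1/\eta}\le\rho_L$. Its term in the sum is thus $O(S_LS_{l-1}^2)$, and the whole sum is $O(S_L/L)$.

Now let $T=\lceil\tau L\rceil$, where

$$\tau>2C\eta M^{-2}+\frac{(1+\eta)^2D_M}{1-C_\eta M^{-2}}.$$

The right side bounds the limiting average of the $\mathbb EG_l$. Chernoff's bound makes the probability above exponentially small in $L$, so (12) gives $e_L(T)=o(S_L)$. Letting $M\to\infty$ and then $\eta\to0$ gives $\overline\tau_M\le(1+o(1))D_M$. With (2) and Section C.1, this proves part (a). □

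### C.3 The Case $\chi>1$

Here $F$ has a unique positive fixed point $S_\infty$, which attracts all of $(0,1]$. In particular $S_L\to S_\infty>0$.

For the lower bound, let $d=c/M^2$. By (4), $B^d_1(T)=d^TS_1$ and $B_l^d(T)\ge F(B^d_{l-1}(T))$. Suppose $T\le\tau L$, where $0<\tau\ln(1/d)<\ln\chi_0$ for some $\chi_0<\chi$.

We have $F(q)\ge\chi_0q$ on some interval $[0,q_0]$. The iterates of $F$ from $d^TS_1$ therefore reach $q_0$ while a fixed fraction of the layers remains, and they end at $S_\infty-o(1)$ or above. Hence $\underline\tau_M\ge\ln\chi/\ln(M^2/c)$.

For the upper bound, let $d=C/M^2<\eta<1$. Since $F(q)\le\chi q$ and $\mathbb E(\eta/d)^G\le1/(1-\eta)$, Markov's inequality gives

$$B_L^d(T)\le\chi^L\,\mathbb P(G_1+\dots+G_L\ge T)\le\Big(\frac{\chi}{1-\eta}\Big)^L\Big(\frac d\eta\Big)^T .$$

Thus $\overline\tau_M\le\ln(\chi/(1-\eta))/\ln(\eta M^2/C)$. Let $M\to\infty$ and then $\eta\to0$. □

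## D Proof of Theorem 5.2

For ReLU, $F'(q)=1-\arccos(1-q)/\pi$ (Cho and Saul 2009). Consequently, for $q\in(0,1]$,

$$q-F(q)\asymp q^{3/2},\qquad F(q)^{-1/2}-q^{-1/2}\asymp1,\qquad S_l\asymp(1+l)^{-2}.\tag{14}$$

We also use the Fourier expansion

$$\mathbb E\operatorname{dist}(\alpha+b\xi,\mathbb Z)^2=\frac1{12}+\sum_{k\ge1}\frac{(-1)^k\cos(2\pi k\alpha)}{\pi^2k^2}\exp(-2\pi^2k^2b^2).\tag{15}$$

The sum has absolute value at most $\frac16\exp(-2\pi^2b^2)$. When $\alpha=0$ it is an alternating series with a negative first term, and is nonpositive.

### D.1 Lower Bound

By Section C.1, it suffices to show that $\underline U_m\ge(1-o(1))\ln m/(3m^2)$. Fix $\eta\in(0,1)$, and consider a progression with spacing $\beta$.

- If $m\beta\le(2-\eta)\sqrt{\ln m}$, one tail alone contributes at least $\mathbb P(\xi>m\beta+1)\ge m^{-(2-\eta)^2/2-o(1)}$. This is much larger than $\ln m/m^2$.
- If $\beta\ge1$, the error is at least an absolute constant.
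- In the remaining range, (15) gives an error of at least $\frac{\beta^2}{12}(1-2\exp(-2\pi^2/\beta^2))$. This is at least $(1-o(1))(2-\eta)^2\ln m/(12m^2)$.

Let $\eta\to0$. □

### D.2 Upper Bound

Fix a large $m$ and let $L\to\infty$. Put $\theta=L^{-1/3}$ and $K=2\sqrt{\ln m}$. Call a quantity *negligible* if it is smaller than every fixed power of $1/L$, uniformly in the layer and the time.

We construct ladder neurons and delays $\tau_l\ge0$ such that $e_l(0)=S_l$ and

$$e_l(t)\le H_l(t)+lL^{-5}\quad(0\le t\le L^2),\qquad H_l(t)=\exp\big(-\theta(t-\tau_1-\dots-\tau_l)\big).\tag{16}$$

This holds for $l=0$. Assume it for $l-1$, and write $H=H_{l-1}$.

**Step 1: smoothing the arrival of information.** Put

$$\bar e(t)=\min\{S_{l-1},\,H(t)+(l-1)L^{-5}\}.$$

Then $\bar e\ge e$ and $\bar e(0)=e(0)$. At step $t$, the neuron adds fresh Gaussian noise to $y_t$. Let $\mathcal G_t$ be generated by $u[0]$ and the noisy values up to time $t$.

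As the variance of the new noise runs from 0 to $\infty$, $\operatorname{Var}(z\mid\mathcal G_t)$ runs continuously from $e(t)$ to $\operatorname{Var}(z\mid\mathcal G_{t-1})$. We can therefore arrange that $\operatorname{Var}(z\mid\mathcal G_t)=\bar e(t)$ for all $t$.

**Step 2: the neuron.** Let $A_t=\mathbb E[\sigma(z)\mid\mathcal G_t]$ and $x[0]=A_0$. Define

$$\nu_t^2=\Lambda^2(\exp\theta-1)H(t),\qquad m'=m-\tfrac12(\exp(\theta/2)-1),\qquad \beta_t=K\nu_t/m'.$$

Run (1) with input $I[t]=A_t-A_{t-1}$ and threshold $\beta_t$ at step $t$. Then $x[0]+\sum_{j=1}^t\beta_jx[j]=A_t-v[t]$. Applying (8) to $\mathcal G_t$ gives

$$e_l(t)\le\bar e(t)+\mathbb Ev[t]^2 .\tag{17}$$

Note that $\Lambda^2(\bar e(t-1)-\bar e(t))\le\nu_t^2$. Equality holds at all steps after the first at which $\bar e$ decreases.

**Step 3: saturation.** Let $X_t=(|v[t]|-\beta_t/2)_+$. Suppose $v[t]>\beta_t/2$, and let $i<t$ be the last time with $v[i]\le\beta_i/2$. Then $x[j]=m$ for $i<j\le t$. Using $\beta_{j-1}-\beta_j=(\exp(\theta/2)-1)\beta_j$, we get

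$$X_t\le A_t-A_i-m\sum_{j=i+1}^t\beta_j+\frac{\beta_i-\beta_t}2=A_t-A_i-K\sum_{j=i+1}^t\nu_j .$$

The case $v[t]<-\beta_t/2$ is symmetric.

Given $\mathcal G_i$, the difference $A_t-A_i$ is a centered $\sqrt V$-Lipschitz function of a standard normal variable, where $V=\Lambda^2(\bar e(i)-\bar e(t))$. Integrating the Gaussian concentration bound gives, for $b\ge0$,

$$\mathbb E\big[(|A_t-A_i|-b)_+^2\mid\mathcal G_i\big]\le4V\exp(-b^2/(2V)).$$

Take $b=K\sum_{j=i+1}^t\nu_j$ and $k=t-i$. Since the $\nu_j$ form a geometric sequence,

$$\frac{b^2}{K^2V}\ge\frac{(\sum\nu_j)^2}{\sum\nu_j^2}=\frac{\tanh(k\theta/4)}{\tanh(\theta/4)}.$$

For $k\le1/\theta$, this ratio is at least $(k+1)/2$, and $V\le3k\nu_t^2$. For $k>1/\theta$, it is at least $1/(2\theta)$, and $V\le\Lambda^2$. Summing over $i$ gives

$$\mathbb E[X_t^2\mid\mathcal G_0]\le12\nu_t^2\sum_{k\ge1}km^{-(k+1)}+4\Lambda^2L^2m^{-1/\theta}\le\frac{48\nu_t^2}{m^2}+\text{negligible}.\tag{18}$$

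Since $|v[t]|\le\beta_t/2+X_t$, it follows that

$$\mathbb E[v[t]^2\mid\mathcal G_0]\le O\Big(\frac{\ln m}{m^2}\Big)\nu_t^2+\text{negligible}.\tag{19}$$

By (17) and $1+\theta\tau_l\le\exp(\theta\tau_l)$, statement (16) holds in any layer with $\tau_l=O(\ln m/m^2)$.

**Step 4: the constant for $y=x$.** Now $I[t]$ is centered Gaussian and independent of the past. Let $r_t=\operatorname{dist}(v[t-1]+I[t],\beta_t\mathbb Z)$, so that $|v[t]|\le r_t+2X_t$.

Up to and including the first step at which $\bar e$ decreases, $v[t-1]=0$, and (15) gives $\mathbb Er_t^2\le\beta_t^2/12$. At later steps, $I[t]/\beta_t$ has standard deviation $m'/K$, and (15) gives $\mathbb Er_t^2\le(1+o_m(1))\beta_t^2/12$. Here $o_m(1)$ tends to zero as $m\to\infty$. Together with (18), this gives

$$\mathbb Ev[t]^2\le(1+o_m(1))\frac{\ln m}{3m^2}\,\nu_t^2+\text{negligible}.\tag{20}$$

So (16) holds with $\tau_l=(1+o_m(1))\ln m/(3m^2)$.

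**Step 5: the constant for ReLU.** Use Step 3 in the layers $l\le\sqrt L$. In later layers $S_{l-1}=O(1/L)$ by (14). Define

$$\tilde\sigma(z)=\begin{cases}\sqrt2\,z,&y_0>L^{-1/4},\\ 0,&y_0<-L^{-1/4},\\ \sigma(z),&\text{otherwise.}\end{cases}$$

Since $z-y_0\sim\mathcal N(0,S_{l-1})$, the $L^2$ norm of $\tilde\sigma(z)-\sigma(z)$ is negligible.

Keep $x[0]=A_0$, but drive the neuron by the increments of $\mathbb E[\tilde\sigma(z)\mid\mathcal G_t]$. The decoded sum is then $A_t-v[t]$ plus a term of negligible norm. Thus (17) still holds, with a factor $1+1/L$ on $\mathbb Ev[t]^2$ and a negligible extra term.

In the first case of the definition, which has probability at most $1/2$, bound (20) applies conditionally on $y_0$. In the second case $v[t]=0$. The third has probability $O(L^{-1/4})$, and (19) applies. As $\Lambda^2=2$, we again obtain (16) with $\tau_l=(1+o_m(1))\ln m/(3m^2)$ once $L$ is large.

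Finally, take $T=\lceil\sum_l\tau_l+\sqrt L\rceil$. For either activation, (16) gives

$$e_L(T)\le\exp(-L^{1/6})+L^{-4}=o(S_L).$$

Together with (2) and Section D.1, this proves the theorem. □

## E Proof of Theorem 5.3

By Theorem 4.2, it suffices to prove the statement for $B=B^d$ with $d\asymp M^{-2}$. Put

$$b_t=d^{\,2-2^{1-t}},\qquad \ell_t=b_t^{-1/2}.$$

Then $b_0=1$, $b_t=d\sqrt{b_{t-1}}\le b_{t-1}$ and $\ell_T\asymp L^*$. Constants below may depend on $T$.

**Below the critical depth.** We show by induction on $t$ that $\sup_lB_l(t)=O(b_t)$. This is clear for $t=0$. For $t\ge1$, equation (6) gives $B_l(t)\le B_{l-1}(t)+dB_l(t-1)$, and $B_0(t)=0$. Using $B_l(t-1)\le S_l$ and (14),

$$\sup_lB_l(t)\le d\sum_{l\ge1}O\big(\min\{b_{t-1},l^{-2}\}\big)=O\big(d\sqrt{b_{t-1}}\big)=O(b_t).$$

Therefore $B_L(T)/S_L=O(L^2/\ell_T^2)$, which proves the first assertion.

**Above the critical depth.** We show by induction that, for each $t\le T$, there are a constant $\gamma_t>0$ and a layer $k_t=O(\ell_t)$ with $B_{k_t}(t)\ge\gamma_tb_t$. For $t=0$, take $k_0=0$.

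Assume the claim for $t-1$. By $B_l\ge F(B_{l-1})$ and the second estimate in (14), there is a constant $\gamma>0$ such that $B_l(t-1)\ge\gamma b_{t-1}$ throughout the $\lceil\ell_{t-1}\rceil$ layers following $k_{t-1}$.

In these layers, as long as $B_{l-1}(t)\le\gamma_tb_t$, equations (6) and (14) give

$$B_l(t)-B_{l-1}(t)\ \ge\ d(\gamma b_{t-1}-\gamma_tb_t)-O\big((\gamma_tb_t)^{3/2}\big).$$

We have $b_t\le b_{t-1}$ and $b_t^{3/2}\le db_{t-1}$. For a small enough $\gamma_t<\gamma/2$, the right side is therefore at least $\gamma db_{t-1}/2$. Over the whole range, these gains would total at least $\gamma b_t/2>\gamma_tb_t$. So $B_l(t)$ reaches $\gamma_tb_t$ within the range, which completes the induction.

By (14), we can choose $j=O(\ell_T)$ with $S_j\le\gamma_Tb_T$. For $L\ge k_T$, iterating $F$ gives

$$B_L(T)\ge S_{L-k_T+j}\ge S_{L+j}.$$

Finally, (14) gives $S_{L+j}^{-1/2}=S_L^{-1/2}+O(j)$ and $S_L^{-1/2}\asymp L$. Hence $B_L(T)/S_L\to1$ when $L/\ell_T\to\infty$. □
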